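# On the trace left by an auxiliary estimate in efficient recursive estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakrison's recursion, kept within a small fixed distance of an exponentially consistent auxiliary estimate, has a limit law that does not depend on that estimate. We ask whether the same holds for the exponential rate of the probability of a small fixed error. The families considered are smooth, with log-likelihood derivatives that locally have exponential moments. The rate is shown to be independent of the auxiliary estimate to every order in the size of the error. For analytic families, however, it is exactly independent for small errors if and only if the family is locally exponential.

For one parameter, with Fisher information $I$ and Efron curvature $\gamma\ne0$, the rate at an error $\varepsilon\to0$ falls short of that of maximum likelihood by $(1+o(1))\gamma^4I^3\varepsilon^6/8$. A change of auxiliary estimate can alter it by $\exp\{-(1+o(1))/(\gamma^2I\varepsilon^2)\}$, and by no more. For several parameters, in curved directions, $1/(\gamma^2I\varepsilon^2)$ is replaced by the explosion time of a gradient flow.

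## 1. Introduction

The setting throughout is a smooth parametric family with light-tailed scores.

**1.1. Assumption.** The variables $Y,Y_1,Y_2,\dots$ are independent with law $Q_\theta$, where $\theta$ is an interior point of $\Theta\subset\mathbb R^m$. For $\delta$ in a neighborhood $\Theta_1$ of $\theta$, $Q_\delta$ has a positive density $f_\delta$ with respect to a fixed measure, and $L_\delta(y)=\log f_\delta(y)$ is infinitely differentiable in $\delta$. Let $M_j(y)$ be 1 plus the supremum over $\Theta_1$ of the absolute values of its partial derivatives of orders $1,\dots,j$. For each $j$, $Ee^{cM_j(Y)}<\infty$ for some $c>0$. The Fisher information $I(\delta)$ is nonsingular at $\theta$.

**1.2. Remarks.** Put $g(\delta,y)=I(\delta)^{-1}\dot L_\delta(y)$, with $g=0$ where this is undefined, and

$$u_{n+1}=\theta_n+n^{-1}g(\theta_n,Y_n).\tag{1}$$

The recursion $\theta_{n+1}=u_{n+1}$ is asymptotically efficient under conditions on the whole family (Sakrison (1965); Nevel'son and Has'minskij (1972)). It is now also called the online natural gradient (Amari (1998)). Fabian (1978), developing an idea of Has'minskij (1974), removed the global conditions by pulling $u_{n+1}$ back into a ball around an auxiliary estimate $t_{n+1}$. The pull acts only finitely often, and the limit law is the same whichever auxiliary estimate is used.

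Is the auxiliary estimate also forgotten by the probability of a small fixed error, the criterion of Bahadur (1960)? In Fabian's procedure the radius of the ball tends to 0, so $\theta_n$ inherits the error exponents of $t_n$, however poor they are. We therefore keep the radius small but fixed. One would then expect errors much smaller than the radius to be governed by the nearby part of the model alone. We shall see that this is true to every order in the size of the error, but is not exactly true.

**1.3. Notation.** Relation (1.2.1) is preserved by affine changes of parameter, so we take $\theta=0$ and $I(0)$ equal to the identity. The Euclidean norm in these coordinates is $|\cdot|$. The inner product and norm in which the statistician computes projections are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A prime denotes transposition, and $\mathscr F_n=\sigma(Y_1,\dots,Y_{n-1})$. Positive constants $c,C$ may change from line to line.

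A sequence is *exponentially small* if it is $O(e^{-cn})$. An estimate is *exponentially consistent* if its probability of lying outside any given neighborhood of the true value is exponentially small. The *error exponents* of $\theta_n$ are

$$R_-(x)=\lim_{\eta\downarrow0}\liminf_{n\to\infty}\,-n^{-1}\log P\{|\theta_n-x|<\eta\}$$

and $R_+(x)$, defined with $\limsup$.

Let $S=\dot L_0(Y)$. Let $\xi_x$ be the residual of $L_x(Y)-L_0(Y)$ after least squares regression on $1$ and $S$. The family is *exponential near* $\theta$ if $\xi_x=0$ almost surely for all small $x$.

Fix an integer $k\ge2$ such that the derivatives of $\xi_x$ at $0$ of orders less than $k$ vanish almost surely. The choice $k=2$ is always allowed. Let $N(x)$ be the term of degree $k$ in the Taylor expansion of $\xi_x$, and put

$$\Psi(x)=\tfrac12(k-1)^2EN(x)^2.\tag{1}$$

This is a nonnegative form of degree $2k$. For $m=1$ and $k=2$ it equals $\gamma^2x^4/8$, where $\gamma$ is the curvature of Efron (1975).

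A *curved cone* is a nonempty set $\mathscr K=\{x\ne0:\Psi(x)\ge\kappa|x|^{2k}\}$ with $\kappa>0$. For $\Psi(x)>0$, let $T(x)$ be the explosion time of

$$\dot\varphi=\nabla\Psi(\varphi),\qquad\varphi(0)=x.\tag{2}$$

It is finite (see the proof of Lemma 3.4) and homogeneous of degree $2-2k$.

**1.4. Condition.** Assumption 1.1 holds, $\theta_n$ is $\mathscr F_n$-measurable, and $P\{|\theta_n|>\eta\text{ or }\theta_{n+1}\ne u_{n+1}\}$ is exponentially small for every $\eta>0$.

**1.5. Remark.** By Fabian (1978, Lemma 2.3), every sequence satisfying Condition 1.4 is asymptotically efficient.

For estimates computed from the whole sample, error exponents are well understood. Bahadur's bound for a consistent estimate is $K(x)=\int(L_x-L_0)\,dQ_x$. The root of the likelihood equation near $\theta$ has, for small $x$, the exponent

$$J(x)=-\log\inf_\lambda E\exp\{\lambda'\dot L_x(Y)\}\tag{1}$$

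(see Remark 6.1). Fu (1982) related $K-J$ to Efron's curvature, and Kester and Kallenberg (1986) studied when the bound is attained.

Large deviations of stochastic approximation were studied by Woodroofe (1972), Kushner (1984) and Dupuis and Kushner (1985). Two recent papers are closest to ours. Hult, Lindhe, Nyquist and Wu (2025) prove a large deviation principle for the path, from a given starting point and over a bounded interval of $\log n$. Bajovic, Jakovetic and Kar (2022) treat the $n$th iterate of stochastic gradient descent. They find its exact rate for quadratic objectives, and a one-sided bound, matching that rate to leading order, for strongly convex ones.

The action integral of Section 3 is the usual one in this literature. Bounds by change of measure and by subsolutions of a Hamilton–Jacobi equation are also standard devices (see, e.g., Dupuis and Wang (2007)). The effect found here arises over an interval of $\log n$ whose length tends to infinity as the error tends to 0.

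**1.6. Remark.** Under Condition 1.4 we prove that, as $x\to0$,

$$K(x)-J(x)=\Psi(x)+O(|x|^{2k+1}),\qquad J(x)-R_\pm(x)=\tfrac12|\nabla\Psi(x)|^2+O(|x|^{4k-1}).$$

The exponents of any two such sequences differ by at most $\exp(-c|x|^{2-2k})$ near 0. In a curved cone the bound is $\exp\{-(1+o(1))T(x)\}$, and a change of auxiliary estimate can attain it.

The explanation is that, in such a cone, a small error is the remnant of a much larger one. Given an error close to $x$ at a large time $n$, the recursion was outside a fixed neighborhood of $\theta$ as late as time $n\exp\{-(1+o(1))T(x)\}$. The neighborhood does not shrink with $x$.

Section 2 computes the effect of curvature, and Section 3 analyzes a variational problem. Section 4 contains the main result, Theorem 4.4. Section 5 applies it to procedures with auxiliary estimates, and Section 6 gives special cases.

## 2. A lemma on curvature

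**2.1. Notation.** Let $\Lambda(x,p)=\log E\exp\{p'g(x,Y)\}$. Since $f_x\le f_0e^{C|x|M_1}$, differentiation under the integral sign is permitted near the origin. So $I$ and $\Lambda$ are smooth there, the usual identities for the score hold, and

$$\Lambda(x,0)=0,\qquad\Lambda_p(x,p)=p-x+O(|x|^2+|p|^2).\tag{1}$$

Fix $\rho>0$ so small that, for $|x|,|p|\le\rho$, $\Lambda$ is smooth and uniformly convex in $p$, and

$$\langle x,Eg(x,Y)\rangle\le-\tfrac34\|x\|^2,\qquad Ee^{3\rho M}<\infty,\quad\text{where } M=1+\sup_{|x|\le\rho}|g(x,Y)|.\tag{2}$$

Let $\ell(x,z)=\sup_p[p'z-\Lambda(x,p)]\ge0$. Near the origin $\ell$ is smooth, the supremum is attained at the solution $p=\ell_z(x,z)$ of $\Lambda_p(x,p)=z$, and

$$\ell(x,z)=\tfrac12|x+z|^2+O(|x|^3+|z|^3).\tag{3}$$

We have $J(x)=\ell(x,0)$. Put

$$\pi(x)=\ell_z(x,0),\qquad D(x)=\pi(x)-\nabla J(x).$$

**2.2. Lemma.** *Under Assumption 1.1,*

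$$D(x)=\nabla\Psi(x)+O(|x|^{2k}),\qquad K(x)-J(x)=\Psi(x)+O(|x|^{2k+1}).$$

*If the family is exponential near $\theta$, then $D=0$ and $K=J$ near $0$.*

**Proof.** Let $Q_x^*$ have density $\exp\{\pi(x)'g(x,y)+J(x)\}$ with respect to $Q_0$. Write $E_x^*$ and $E_x$ for expectations under $Q_x^*$ and $Q_x$. The score $\dot L_x$ has mean zero under both. With $\lambda=I(x)^{-1}\pi(x)=x+O(|x|^2)$, we get $\nabla J(x)=-\Lambda_x(x,\pi(x))=-(E_x^*\ddot L_x)\lambda$. Hence

$$D(x)=(E_x^*\ddot L_x-E_x\ddot L_x)\lambda.\tag{1}$$

Write $L_x-L_0=\alpha(x)+\beta(x)'S+\xi_x$. Here $\alpha,\beta$ are smooth and $\beta(x)=x+O(|x|^2)$. With $Z=M_{k+1}(Y)$ we have $\xi_x=N(x)+O(|x|^{k+1}Z)$, and this expansion may be differentiated twice.

Let $\equiv$ denote equality up to an affine function of $\dot L_x$. Solving the formula for $\dot L_x$ for $S$ gives $S\equiv-\nabla N(x)+O(|x|^kZ)$. Since $x'\nabla N=kN$,

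$$L_x-L_0\equiv-(k-1)N(x)+O(|x|^{k+1}Z),\qquad\ddot L_x\equiv\nabla^2N(x)+O(|x|^{k-1}Z).\tag{2}$$

Thus, for a vector $\mu$ depending on $x$,

$$h:=\log(dQ_x^*/dQ_x)=\text{const}+\mu'\dot L_x+(k-1)N(x)+O(|x|^{k+1}Z).$$

For $0\le t\le1$, let $\operatorname{Cov}_t$ be the covariance under the law proportional to $e^{th}Q_x$. For any $F=O(Z)$,

$$E_x^*F-E_xF=\int_0^1\operatorname{Cov}_t(F,h)\,dt.\tag{3}$$

These laws have densities $\exp O(|x|Z)$ with respect to $Q_0$. For variables bounded by $c_1Z$ and $c_2Z$, replacing $\operatorname{Cov}_t$ by the covariance under $Q_0$ therefore costs $O(c_1c_2|x|)$.

Under $Q_0$, $N(x)$ is orthogonal to $1$ and $S$. So (3) with $F=\dot L_x$ reads $0=\mu+O(|x||\mu|)+O(|x|^{k+1})$, whence $\mu=O(|x|^{k+1})$. Affine functions of $\dot L_x$ do not contribute to the left side of (3). Consequently (2) gives

$$E_x^*\ddot L_x-E_x\ddot L_x=(k-1)E[N\nabla^2N]+O(|x|^{2k-1}).$$

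Insert this in (1) and use $(\nabla^2N)x=(k-1)\nabla N$ to obtain the first formula. The second follows from

$$K(x)-J(x)=-E_xh=\int_0^1(1-t)\operatorname{Cov}_t(h,h)\,dt.$$

In the exponential case $N$ and all the remainders vanish. Then $\mu=0$ and $Q_x^*=Q_x$. ∎

## 3. A variational problem

**3.1. Notation.** In this section Assumption 1.1 holds, $a\in(0,1]$ is fixed, and $b>0$ is sufficiently small, depending on $a$. Constants do not depend on $b$ unless we say so.

A path $\varphi$ on $[0,\infty)$ is *admissible* if $|\varphi|\le b$ and $\varphi$ is Lipschitz with constant $5b$. Time runs backwards: $\varphi(s)$ represents the estimate after $ne^{-s}$ observations. Define

$$\mathscr C_\sigma(\varphi)=\int_0^\sigma e^{-s}\ell(\varphi,-\dot\varphi)\,ds,$$

$$V_b(x)=\min_\varphi\mathscr C_\infty(\varphi),\qquad U_b(x)=\min_{\varphi,\ 0\le\sigma\le\infty}\{\mathscr C_\sigma(\varphi)+ab^2e^{-\sigma}\},$$

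over admissible paths with $\varphi(0)=x$. Thus $V_b$ is the cost of reaching $x$ without leaving the ball, while $U_b$ allows the early history to be replaced by a flat charge. For $V_b$ we put $\sigma=\infty$.

The minima exist by the Arzelà–Ascoli theorem and lower semicontinuity, since $\ell$ is convex in $z$. On the ball $|x|\le b$,

$$0\le U_b\le V_b\le J\le b^2,\qquad U_b\le ab^2,\qquad V_{2b}\le V_b.\tag{1}$$

For $V=U_b$ or $V=V_b$, and every admissible path from $x$,

$$V(x)\le\mathscr C_s(\varphi)+e^{-s}V(\varphi(s)).\tag{2}$$

If the path is optimal and $s\le\sigma$, equality holds and the rest of the path is optimal from $\varphi(s)$.

**3.2. Lemma.** *Let $V=U_b$ or $V=V_b$. Then $V$ is Lipschitz with constant $3b$, and*

$$V(y)+\Lambda(y,\nabla V(y))\le0\tag{1}$$

*almost everywhere on $|y|\le b$. On this ball $V$ is a uniform limit of functions $W$ with the following properties: $W$ is smooth on $\mathbb R^m$, $W$ and its second derivatives are bounded, $W\le\max V$, $|\nabla W|\le3b$, and $W$ satisfies (1) at every point of the ball.*

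**Proof.** Along a segment traversed at speed $b$ we have $\ell\le3b^2$, so (3.1.2) gives the Lipschitz bound.

At an interior point of differentiability put $z=\Lambda_p(y,\nabla V(y))$. By (2.1.1), $|z|\le5b$. Apply (3.1.2) to $\varphi(s)=y-sz$ and let $s\downarrow0$. This gives $V(y)+z'\nabla V(y)-\ell(y,z)\le0$, which is (1).

Extend $V$ to $\mathbb R^m$ by composing it with the nearest-point map onto the ball. For a smooth probability density $\chi$ supported in the unit ball, set

$$W(y)=\int V\big((1-h)y+\tfrac12hbw\big)\chi(w)\,dw-Ch.$$

For $|y|\le b$ the argument of $V$ lies in the open ball. Jensen's inequality and the Lipschitz continuity of $\Lambda$ give (1) for $W$, if $C$ is large enough. Let $h\downarrow0$. ∎

**3.3. Lemma.** *For $|x|\le b$, $V_b(x)\ge J(x)-|D(x)|^2$. Suppose further that $V=V_b$ and $|x|\le b/2$, or that $V=U_b$ and $|x|\le ab/8$. Then*

$$V(x)=J(x)-\tfrac12|D(x)|^2(1+O(|x|)),\tag{1}$$

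*and every optimal path from $x$ has $\sigma>1$ and*

$$|\varphi(1)-x-D(x)|\le C|x|^{1/2}|D(x)|.\tag{2}$$

**Proof.** Write $d=D(x)$, so that $|d|\le C|x|^3$. For an admissible path from $x$ put

$$\psi(s)=\varphi(s)-x-sd,\qquad\mathscr E=\int_0^\infty e^{-s}|\dot\psi|^2ds.$$

The Cauchy–Schwarz inequality and an integration by parts give

$$e^{-s}|\psi(s)|^2\le\mathscr E,\qquad\int_0^\infty e^{-s}|\psi|^2ds\le4\mathscr E.\tag{3}$$

The second of these is Hardy's inequality. Integrating the derivative of $e^{-s}J(\varphi(s))$, we get

$$\mathscr C_\infty(\varphi)=J(x)+\int_0^\infty e^{-s}\big[\ell(\varphi,-\dot\varphi)-J(\varphi)+\dot\varphi'\nabla J(\varphi)\big]ds.$$

By Taylor's formula in the second argument of $\ell$, the bracket equals

$$\tfrac12|\dot\varphi|^2-D(\varphi)'\dot\varphi+O\big((|\varphi|+|\dot\varphi|)|\dot\varphi|^2\big)=\tfrac12|\dot\psi|^2-\tfrac12|d|^2+O(|x|\omega^2+\omega^3).$$

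Here $\omega=|\varphi-x|+|\dot\varphi|\le7b$, and we used that $D$ is smooth with derivative zero at $0$.

Either $\omega\le2(|\psi|+|\dot\psi|)$ or $\omega\le2|d|(1+s)$. The remainder is therefore at most $Cb(|\psi|^2+|\dot\psi|^2)+C|x||d|^2(1+s)^3$. By (3),

$$\big|\mathscr C_\infty(\varphi)-J(x)+\tfrac12|d|^2-\tfrac12\mathscr E\big|\le Cb\mathscr E+C|x||d|^2.\tag{4}$$

This proves the first assertion.

Let $s^*=|x|/|d|$, with $s^*=\infty$ if $d=0$. Then $e^{-s^*}\le C(s^*)^{-4}\le C|x|^2|d|^2$. The path that moves with velocity $d$ until $s^*$ and then rests is admissible when $|x|\le b/2$, and has $\mathscr E=|d|^2e^{-s^*}$. So (4) gives the upper bound in (1).

For $U_b$ we may take $\varphi$ constant after $\sigma$. The cost of $(\varphi,\sigma)$ is then $\mathscr C_\infty(\varphi)-H$, where

$$H=e^{-\sigma}[J(\varphi(\sigma))-ab^2],$$

and $H=0$ if $\sigma=\infty$. If $\sigma>s^*$, then $H\le C|x||d|^2$. If $\sigma\le s^*$ is finite, then $|\varphi(\sigma)-\psi(\sigma)|\le2|x|$ and $|\psi(\sigma)|\le2b$. For $|x|\le ab/8$ and small $b$ this gives

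$$J(\varphi(\sigma))-ab^2\le\tfrac12|\psi(\sigma)|^2+2b|x|+Cb^3-ab^2\le\big(\tfrac12-\tfrac a8\big)|\psi(\sigma)|^2,$$

so that $H\le(\frac12-\frac a8)\mathscr E$ by (3).

In either problem, then, the cost is at least

$$J(x)-\tfrac12|d|^2+\tfrac a{16}\mathscr E-C|x||d|^2.$$

This completes (1) and shows that an optimal path has $\mathscr E\le C|x||d|^2$. For $U_b$, $\sigma>1$ because $ab^2/e>J(x)$. Finally (2) follows from (3). ∎

**3.4. Lemma.** *For all $x\ne0$ near $0$,*

$$V_b(x)-U_b(x)\le\exp(-c|x|^{2-2k}).\tag{1}$$

*Let $\mathscr K$ be a curved cone and let $b$ be small enough, depending also on $\mathscr K$. Then, as $x\to0$ in $\mathscr K$ with $b$ fixed,*

$$V_b(x)-U_b(x)\le e^{-(1+o(1))T(x)},\qquad V_b(x)-V_{2b}(x)\ge e^{-(1+o(1))T(x)}.\tag{2}$$

**Proof.** Take an optimal path from $x$ for $U_b$ or for $V_b$. Put $x_i=\varphi(i)$, and let $\nu\le\infty$ be the first $i$ with $|x_i|>ab/8$. Repeated use of Lemma 3.3, together with Lemma 2.2, gives $\sigma\ge\nu$ and

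$$x_{i+1}=x_i+\nabla\Psi(x_i)+O(|x_i|^{2k-1/2}),\qquad i<\nu.\tag{3}$$

For the path optimal for $U_b$, (3.1.2) gives $V_b(x)-U_b(x)\le e^{-i}V_b(x_i)$ for every finite $i\le\nu$. Hence

$$V_b(x)-U_b(x)\le e^{-\nu}.\tag{4}$$

By (3), it takes at least $c|x|^{2-2k}$ steps to double $|x|$. This proves (1).

Next we show that the cone traps the sequence. Decreasing $\kappa$, we may assume that it is not a critical value of $\Psi$ on the unit sphere. Let $f(y)=\Psi(y)/|y|^{2k}$, and let $G(y)$ be the component of $\nabla\Psi(y)$ orthogonal to $y$. Then $\nabla f=|y|^{-2k}G$. So $f$ is nondecreasing along the flow (1.3.2), and

$$f(x_{i+1})-f(x_i)=|x_i|^{2k-2}\big[|G(x_i/|x_i|)|^2+O(|x_i|^{1/2})\big].$$

For small $b$ this increment is positive in a fixed band $\kappa\le f\le\kappa+\kappa_1$, and everywhere it is less than $\kappa_1$ in absolute value. Thus the $x_i$ stay in $\mathscr K$ if $x\in\mathscr K$.

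On $\mathscr K$ we have $y'\nabla\Psi(y)=2k\Psi(y)\ge2k\kappa|y|^{2k}$. Therefore

$$c\le|x_i|^{2-2k}-|x_{i+1}|^{2-2k}\le C.\tag{5}$$

Along the flow, $|\varphi|^{2-2k}$ likewise decreases at a rate between two positive constants. Hence $T$ is bounded above and away from zero on the unit vectors of $\mathscr K$.

We claim that $\nu/T(x)\to1$. Put $h=|x|^{2k-2}$ and fix $A>1$. Until they leave the ball of radius $A$, the points $y_i=x_i/|x|$ satisfy

$$y_{i+1}=y_i+h[\nabla\Psi(y_i)+O(|x|^{1/2})].$$

By (5), this takes $O(1/h)$ steps. The flow crosses spheres transversally in $\mathscr K$. So, by Gronwall's inequality, $h$ times the number of these steps differs by $o(1)$ from the time the flow needs to go from $x/|x|$ to radius $A$. By (5), at most $1+CA^{2-2k}/h$ steps remain, and the flow explodes within a further time $CA^{2-2k}$. Since $hT(x)=T(x/|x|)$, the claim follows on letting $A\to\infty$. With (4), it proves the first inequality in (2).

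For the second, let $y\in\mathscr K$ and $|y|\le b$. By Lemma 3.3 with $2b$ in place of $b$, every path from $y$ optimal for $V_{2b}$ obeys (3) and (5) as long as $|x_i|\le b$. It must therefore leave the ball of radius $b$. So a path optimal for $V_b$ is not optimal for $V_{2b}$, and $V_{2b}(y)<V_b(y)$. By continuity,

$$V_b-V_{2b}\ge c_b>0\quad\text{on }\mathscr K\cap\{ab/8\le|y|\le b\}.$$

Applying (3.1.2) along a path from $x$ optimal for $V_b$ now gives $V_b(x)-V_{2b}(x)\ge c_be^{-\nu}$. ∎

## 4. The error exponents

In this section Assumption 1.1 holds and $\theta_n$ is $\mathscr F_n$-measurable.

**4.1. Lemma.** *Let $b\le\rho$. Let $W$ be smooth and bounded on $\mathbb R^m$, with bounded second derivatives, $W\le v$ and $|\nabla W|\le\rho$. Suppose that $W(y)+\Lambda(y,\nabla W(y))\le0$ for $|y|\le b$. Let $A_i\in\mathscr F_{i+1}$ be events on which $|\theta_i|\le b$ and $W(\theta_{i+1})\le W(u_{i+1})$. Then, for $1\le j\le n$ and $F\in\mathscr F_j$,*

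$$E[e^{nW(\theta_n)};F\cap A_j\cap\dots\cap A_{n-1}]\le n^Ce^{jv}P(F),$$

*where $C$ depends only on $W$ and the model.*

**Proof.** For $|y|\le b$, the variable $(i+1)[W(y+g(y,Y)/i)-W(y)]$ is at most $2\rho M$ in absolute value. It differs from $g(y,Y)'\nabla W(y)$ by at most $CM^2/i$. By (2.1.2),

$$E\exp\{(i+1)W(y+g(y,Y)/i)-iW(y)\}\le e^{W(y)+\Lambda(y,\nabla W(y))}+C/i\le1+C/i.$$

Condition successively on $\mathscr F_{n-1},\dots,\mathscr F_j$. ∎

The hypothesis of the next lemma is modeled on Fabian (1978, Lemma 2.3).

**4.2. Lemma.** *Suppose that the complements of $A_n=\{|\theta_n|\le\rho,\ \|\theta_{n+1}\|\le\|u_{n+1}\|\}$ have exponentially small probabilities. Then there is an $a\in(0,1]$ such that, for every $b\le\rho$,*

$$P\{|\theta_n|>b\}\le\exp\{-3ab^2n+o(n)\}.$$

**Proof.** Let $h$ be smooth, nondecreasing and eventually constant, with $h(\|y\|^2)=\|y\|^2$ for $|y|\le\rho$. Put $W(y)=a_1h(\|y\|^2)$. By (2.1.2), for small $a_1$ and $|y|\le\rho$,

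$$W(y)+\Lambda(y,\nabla W(y))\le(-\tfrac12a_1+Ca_1^2)\|y\|^2\le0.$$

Decrease $a_1$ until $|\nabla W|\le\rho$ and $\sum_je^{j\max W}P(A_j^c)<\infty$. Split according to the last $j<n$ at which $A_j$ fails, if there is one. Lemma 4.1, started at $j+1$ with $F=A_j^c$, or at $1$ if there is no such $j$, gives $Ee^{nW(\theta_n)}\le Cn^C$. Since $W(y)\ge cb^2$ for $|y|>b$, Markov's inequality finishes the proof. ∎

**4.3. Lemma.** *Under Condition 1.4, for every sufficiently small $b$, $R_+(x)\le V_b(x)$ on $|x|\le b$.*

**Proof.** Put $B_j=\{|\theta_j|>\rho\text{ or }\theta_{j+1}\ne u_{j+1}\}\in\mathscr F_{j+1}$. For some $c_0>0$,

$$P(B_j)\le Ce^{-c_0j}.\tag{1}$$

Follow an optimal path from $x$ for a long time, go straight to $0$ in one more unit of time, and take a fine polygonal interpolation. This produces an admissible polygonal path with $\varphi(0)=x$, $\varphi(s_0)=0$ and $\mathscr C_{s_0}(\varphi)$ as close to $V_b(x)$ as we wish.

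Given $n$, let $j_0=\lceil ne^{-s_0}\rceil$ and $z_j=-\dot\varphi(\log(n/j))$, using left derivatives. Start a sequence at $\zeta_{j_0}=\theta_{j_0}$. For $j_0\le j<n$ put

$$p_j=\ell_z(\zeta_j,z_j),\qquad\zeta_{j+1}=\zeta_j+j^{-1}g(\zeta_j,Y_j)\qquad\text{if }|\zeta_j|\le2b.$$

Otherwise put $p_j=0$ and $\zeta_{j+1}=\zeta_j+z_j/j$. Let $\tilde P$ agree with $P$ on $\mathscr F_{j_0}$, and give each $Y_j$, $j_0\le j<n$, the conditional density $\exp\{p_j'g(\zeta_j,y)-\Lambda(\zeta_j,p_j)\}$ with respect to $Q_0$.

Under $\tilde P$ the variables $\zeta_{j+1}-\zeta_j-z_j/j$ are martingale differences with total variance $O(1/n)$. Also $\theta_{j_0}\to0$ in probability. By Doob's inequality,

$$\max_{j_0\le j\le n}|\zeta_j-\varphi(\log(n/j))|\to0$$

in $\tilde P$-probability. The summands of $\log(d\tilde P/dP)$ have bounded conditional variances, and conditional means $\ell(\zeta_j,z_j)$ when $|\zeta_j|\le2b$. Hence

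$$n^{-1}\log(d\tilde P/dP)\to\mathscr C_{s_0}(\varphi)\quad\text{in }\tilde P\text{-probability}.\tag{2}$$

We have $|p_j|\le Cb$, so $\Lambda(\zeta_j,2p_j)-2\Lambda(\zeta_j,p_j)\le Cb^2$. The Cauchy–Schwarz inequality on $\mathscr F_{j+1}$ gives $\tilde P(B_j)^2\le e^{Cb^2j}P(B_j)$. If $Cb^2<c_0$, then with $\tilde P$-probability tending to 1 no $B_j$ occurs for $j_0\le j<n$, and $\theta_n=\zeta_n$. Thus $\tilde P\{|\theta_n-x|<\eta\}\to1$ for each $\eta>0$. With (2), this gives $R_+(x)\le\mathscr C_{s_0}(\varphi)$. ∎

**4.4. Theorem.** *Let Condition 1.4 hold.*

(i) *As $x\to0$,*

$$R_\pm(x)=J(x)-\tfrac12|\nabla\Psi(x)|^2+O(|x|^{4k-1}).$$

*For every sufficiently small $b$, and all $x\ne0$ near $0$,*

$$0\le V_b(x)-R_\pm(x)\le\exp(-c|x|^{2-2k}).$$

*If the family is exponential near $\theta$, then $R_\pm=K$ near $0$.*

(ii) *Let $\mathscr K$ be a curved cone. For every sufficiently small fixed $b$, as $x\to0$ in $\mathscr K$,*

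$$V_b(x)-R_\pm(x)=\exp\{-(1+o(1))T(x)\}.$$

(iii) *With $\mathscr K$ and $b$ as in (ii), let $\tau_n$ be the last $j<n$ with $|\theta_j|>b$, or $0$ if there is none. Let $\beta>0$. For every $x\in\mathscr K$ close enough to $0$, and every $\eta>0$ small enough depending on $x$,*

$$\lim_{n\to\infty}P\Big\{e^{-(1+\beta)T(x)}<\frac{\tau_n}n<e^{-(1-\beta)T(x)}\ \Big|\ |\theta_n-x|<\eta\Big\}=1.$$

**Proof.** Take $a$ from Lemma 4.2, and $B_j,c_0$ from (4.3.1). Let $b$ be so small that $2b^2<c_0$ and that the preceding lemmas apply to $b$ and $2b$. Put

$$A_j=\{|\theta_j|\le b\}\setminus B_j,\qquad E_n=\{|\theta_n-x|<\eta\},$$

where $|x|+\eta<b$. Then $P(A_j^c)=O(e^{-2ab^2j})$. We show that, for $0\le t<1$,

$$P(E_n,\ \tau_n\ge tn)\le\exp\{-n[U_b(x)+ab^2t-3b\eta]+o(n)\},\tag{1}$$

$$P(E_n,\ \tau_n\le tn)\le\exp\{-n[V_b(x)-b^2t-3b\eta]+o(n)\}.\tag{2}$$

For (1), approximate $U_b$ by a function $W\le ab^2$ from Lemma 3.2. If $\tau_n\ge tn>0$, the last $j<n$ at which $A_j$ fails is at least $tn$. By Lemma 4.1,

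$$E[e^{nW(\theta_n)};\tau_n\ge tn]\le Cn^C\sum_{j\ge tn}e^{-ab^2j}.$$

For $t=0$ the same bound holds, the term $j=0$ accounting for the case that no $A_j$ fails. Markov's inequality and the limit $W\to U_b$ give (1).

For (2), approximate $V_b$ by $W\le b^2$. If $\tau_n\le tn$, then $A_j$ can fail for $tn<j<n$ only through $B_j$. Split according to the last such $j$. If there is none, start Lemma 4.1 at $\lfloor tn\rfloor+1$. We obtain

$$E[e^{nW(\theta_n)};\tau_n\le tn]\le Cn^C\Big[e^{b^2tn}+\sum_je^{b^2j}P(B_j)\Big].$$

The series converges, and (2) follows.

Relation (1) with $t=0$ and Lemma 4.3 yield

$$U_b(x)\le R_-(x)\le R_+(x)\le V_{2b}(x)\le V_b(x).\tag{3}$$

Assertions (i) and (ii) now follow from Lemmas 2.2, 3.3 and 3.4.

For (iii), put

$$t'=\frac{V_b(x)-V_{2b}(x)}{2b^2},\qquad t''=\frac{2[V_b(x)-U_b(x)]}{ab^2}.$$

By (3) and Lemma 3.4, both equal $\exp\{-(1+o(1))T(x)\}$. For small $\eta$, the bracket in (1) at $t''$ and the bracket in (2) at $t'$ both exceed $V_{2b}(x)$. But $P(E_n)\ge\exp\{-nV_{2b}(x)+o(n)\}$ by (3). Hence $P\{t'<\tau_n/n<t''\mid E_n\}\to1$. ∎

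## 5. Dependence on the auxiliary estimate

**5.1. Theorem.** *Under Assumption 1.1 there is an $r_0>0$ with the following property. Let $0<r\le r_0$, let $t_n$ be $\mathscr F_n$-measurable, and let $P\{\|t_n\|>r/2\}$ be exponentially small. Let $\theta_1$ be constant and*

$$\theta_{n+1}=\text{the }\|\cdot\|\text{-nearest point to }u_{n+1}\text{ in }\{y:\|y-t_{n+1}\|\le r\}.\tag{1}$$

*Then Condition 1.4 holds.*

**Proof.** Choose $r_0$ so that $\|y\|\le2r_0$ implies $|y|\le\rho$. Suppose that $n\ge2$ and $\|t_n\|,\|t_{n+1}\|\le r/2$. Then $|\theta_n|\le\rho$. The ball in (1) contains $0$, so $\|\theta_{n+1}\|\le\|u_{n+1}\|$. By Lemma 4.2, $\theta_n$ is exponentially consistent.

If moreover $\|\theta_n\|\le r/4$ and $\|g(\theta_n,Y_n)\|\le nr/4$, then $\theta_{n+1}=u_{n+1}$. Each of these requirements fails with exponentially small probability. ∎

**5.2. Remark.** The proof of consistency uses only the two properties in (2.1.2). For true values $\delta$ near $0$, the exponential moment persists and $\int g(y,\cdot)\,dQ_\delta=\delta-y+O(|y-\delta|^2)$ uniformly. So one $r_0$ serves for all such values.

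The function $V_b$ depends on the model alone. Theorem 4.4 therefore bounds the effect of any change of auxiliary estimate. The next result shows that the bound is attained.

**5.3. Theorem.** *Let Assumption 1.1 hold and let $\mathscr K$ be a curved cone. There are a radius $r\le r_0$ and two auxiliary estimates, both exponentially consistent at every parameter value near $\theta$, for which the procedures (5.1.1) with a common starting point satisfy*

$$R^{(2)}_\pm(x)-R^{(1)}_\pm(x)=\exp\{-(1+o(1))T(x)\}\qquad\text{as }x\to0\text{ in }\mathscr K.$$

**Proof.** For $i=1,2$, let $\theta_n^{(i)}$ be the recursion started at $0$ and projected at each step onto the fixed ball $\|y\|\le r_i$, where $r_2<r_1\le r_0$. Theorem 5.1 with $t_n=0$ shows that both satisfy Condition 1.4. By Remark 5.2, both are exponentially consistent at all nearby parameter values.

Fix $r_1$. Choose $b$ so that Theorem 4.4(ii) applies to $\theta_n^{(1)}$. Then choose $r_2$ so that $\|y\|\le r_2$ implies $|y|\le b/4$. We claim that $R_-^{(2)}\ge V_b$ near $0$.

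By Lemma 3.3, $V_b(y)=J(y)+O(|y|^6)$ for $|y|\le b$. So (3.2.1) gives, almost everywhere,

$$\Lambda(y,\nabla V_b(y))\le\Lambda(y,\pi(y))+O(|y|^6).$$

As $\pi(y)$ minimizes the uniformly convex function $\Lambda(y,\cdot)$, we get $\nabla V_b(y)=y+O(|y|^2)$. A sufficiently close approximation $W$, as constructed in Lemma 3.2, consequently has three properties:

- $y'\nabla W(y)>0$ when $\|y\|\ge r_2$ and $|y|\le b/2$;
- $W(y)\ge b^2/10$ when $|y|\ge b/2$;
- $W(y)\le b^2/20$ when $|y|\le b/4$.

The projection is radial, so it never increases $W$. Lemma 4.1 gives $E\exp\{nW(\theta_n^{(2)})\}\le Cn^C$, which proves the claim.

Theorem 4.4(ii) for $\theta_n^{(1)}$ now gives the required lower bound on the difference. The same theorem, applied to both sequences with a smaller $b$, gives the upper bound.

It remains to write both sequences in the form (5.1.1) with one radius. Put $r=r_2/2$, and let $t_n^{(i)}$ be the projection of $\theta_n^{(i)}$ onto $\|y\|\le r_i-r$. These estimates are exponentially consistent at all values near $\theta$. If $\|u_{n+1}\|\le r_i$, then $u_{n+1}$ is within $r$ of $t_{n+1}^{(i)}$, and (5.1.1) leaves it unchanged. Otherwise $t_{n+1}^{(i)}$ lies on the ray through $u_{n+1}$ and has norm $r_i-r$, so (5.1.1) returns the point of that ray with norm $r_i$. In both cases the result is $\theta_{n+1}^{(i)}$. ∎

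**5.4. Corollary.** *Let Assumption 1.1 hold, with $L_\delta(y)$ real analytic in $\delta\in\Theta_1$ for every $y$. Every two procedures of Theorem 5.1 have the same error exponents in some neighborhood of $\theta$ if and only if the family is exponential near $\theta$.*

**Proof.** Sufficiency is contained in Theorem 4.4(i). Conversely, suppose that some derivative of $\xi_x$ at $0$ is not almost surely zero, and take for $k$ the least order of such a derivative. Then a curved cone exists, and Theorem 5.3 gives two procedures whose exponents differ in every neighborhood of $\theta$.

Otherwise all derivatives of $L_x-L_0$ at $0$ are affine functions of $S$ on a common set of probability one. Choose $m+1$ points of this set at which the values of $S$ are affinely independent. At any other point of the set, $S$ is an affine combination of these values. By analyticity, $L_x-L_0$ is the same combination of its values at the chosen points, for all $x$ in a fixed ball. So the family is exponential near $\theta$. ∎

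## 6. Special cases and comparisons

**6.1. Remark.** *Maximum likelihood.* We recall why $J$ is the right comparison. Outside an event of exponentially small probability, $-n^{-1}\sum_{j\le n}\ddot L_x(Y_j)$ is within $1/2$ of the identity on a small fixed ball, and the likelihood equation has a unique root $\hat\theta_n$ there. Then $|\hat\theta_n-x|$ is within a factor 2 of $|n^{-1}\sum_{j\le n}\dot L_x(Y_j)|$. Cramér's theorem gives $\hat\theta_n$ the exponent $J(x)$ for small $x$.

This exponent is determined by the law of the score at the single point $x$. By Theorem 4.4, the recursion matches it through order five, including the fourth-order curvature term studied by Fu (1982).

**6.2. Remark.** *One parameter.* Let $m=1$ and $\gamma\ne0$. The flow (1.3.2) is $\dot\varphi=\gamma^2\varphi^3/2$, so $T(x)=1/(\gamma^2x^2)$. An error $\varepsilon$ in the original parameter corresponds to $x=I^{1/2}\varepsilon$, where $I=I(\theta)$. Under Condition 1.4, as $\varepsilon\to0$,

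$$K-J\sim\frac{\gamma^2I^2\varepsilon^4}8,\qquad J-R_\pm\sim\frac{\gamma^4I^3\varepsilon^6}8,\qquad T=\frac1{\gamma^2I\varepsilon^2}.$$

For the Cauchy location family, $I=1/2$ and $\gamma^2=5/2$ (Efron (1975)). The recursion loses $(1+o(1))25\varepsilon^6/256$ against maximum likelihood. The largest possible effect of the auxiliary estimate is $\exp\{-(4+o(1))/(5\varepsilon^2)\}$.

**6.3. Remark.** *Cauchy location and scale.* A Möbius transformation turns this family into the Poisson kernels on the circle, with complex parameter $w$ and true value $0$. The log density at the angle $\omega$, relative to the uniform law, is

$$\log(1-w\bar w)+2\operatorname{Re}\sum_{j\ge1}w^je^{-ij\omega}/j.$$

For $k=2$, a smooth change of parameter affects $N$ only through its linear part. So $|x|^2=2w\bar w$ and $N=\operatorname{Re}(w^2e^{-2i\omega})$, which gives $\Psi(x)=|x|^4/16$. Every direction is curved, $J(x)-R_\pm(x)\sim|x|^6/32$, and $T(x)=2/|x|^2$.

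**6.4. Remark.** The neighborhoods in Theorem 4.4 depend on the constants in Condition 1.4, so a poor auxiliary estimate may still dominate errors of moderate size. We do not claim that $R_-=R_+$ for every auxiliary estimate. Theorem 4.4 bounds their difference by the same quantity as the effect of that estimate.
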